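# All-or-Nothing Multicommodity Flow in Directed and Node-Capacitated Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the all-or-nothing multicommodity flow problem, a pair counts only if it receives a full unit of flow, which may be split among paths. Chekuri, Khanna and Shepherd used oblivious routing to obtain poly-logarithmic offline and online ratios in undirected graphs with edge capacities. Good oblivious routings do not exist once edges have directions or nodes have capacities. We give a method that works in these settings, for unit demands and the objective of maximizing the number of routed pairs.

In an arbitrary directed graph with $m$ unit-capacity arcs, we obtain a randomized $\tilde O(m^{7/15})$-approximation that violates no capacity. The previous ratio in terms of $m$ was $O(\sqrt m)$. Directed edge-disjoint paths is NP-hard to approximate within $m^{1/2-\epsilon}$, so our result separates the two problems unless P = NP.

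In undirected graphs with polynomially bounded integer node capacities, we obtain a randomized online algorithm that violates no capacity and is poly-logarithmically competitive against an oblivious adversary. For symmetric demands in directed graphs we obtain the same kind of online guarantee with congestion $1+\epsilon$, for any fixed $\epsilon>0$. At congestion exactly 1, the relaxation of this last problem has integrality gap $\Omega(\sqrt m)$.

**Keywords:** All-or-Nothing Flow, Directed Graphs, Node Capacities, Approximation Algorithms, Online Admission Control.

## 1. INTRODUCTION

### 1.1 Background

A network that receives more requests than it can carry must decide which to serve and how to route them. In the *edge-disjoint paths* problem (EDP), each served request gets a single path. In the *all-or-nothing multicommodity flow* problem (AN-MCF), it gets one unit of flow along any number of paths. Routing a given set of requests is then a linear program, and only the choice of the set is difficult.

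Chekuri, Khanna and Shepherd [12] gave a poly-logarithmic approximation for AN-MCF in undirected graphs with edge capacities, together with an online version. Their proof uses Räcke's oblivious routing [22] and a clustering of the terminals, which lets a served terminal borrow the flow paths of unserved ones.

Both ingredients depend on the model. Oblivious routing can lose a factor $\Omega(\sqrt n)$ in directed graphs [2] and in undirected graphs with node capacities [18]. The clustering that avoids congestion relies on undirected 2-edge-connectivity. For general directed graphs, the best ratios known for AN-MCF have remained those for EDP, and directed EDP is NP-hard to approximate within $m^{1/2-\epsilon}$ [17]. This leaves the question of whether splitting flow makes the directed problem any easier. We show that it does.

### 1.2 All-or-Nothing Flows with Directions and Node Capacities

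Let $G$ be a directed graph with $m$ arcs of unit capacity. Parallel arcs are allowed, so integer capacities are covered if $m$ is read as the total capacity. We are given requests $s_it_i$ with $s_i\ne t_i$. A set of requests is *routable* if one unit can be sent from $s_i$ to $t_i$ for each of them, with total flow at most 1 on every arc. Let OPT be the value of the usual relaxation, in which each request may receive any amount between 0 and 1. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$.

**THEOREM 1.1.** *There is a randomized polynomial-time algorithm that, given a unit-demand instance of AN-MCF in a directed graph with $m$ unit-capacity arcs, finds a routable set of expected size*
$$\tilde\Omega\big(\max\{\mathrm{OPT}^{1/8},\ \mathrm{OPT}/m^{7/15}\}\big).$$

No such statement holds for disjoint paths. On a grid, OPT can be $\Omega(\sqrt m)$ while no two requests have disjoint paths. We do not claim that the exponents in Theorem 1.1 are optimal.

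**Online admission control.** Now suppose that the graph is known in advance and the requests arrive one at a time. Each must be rejected, or accepted and routed permanently, when it arrives. The sequence is chosen by an oblivious adversary.

**THEOREM 1.2.** *For unit-demand AN-MCF in undirected $n$-node graphs with integer node and edge capacities bounded by a polynomial in $n$, there is a randomized online algorithm that violates no capacity and accepts $\mathrm{OPT}/\mathrm{polylog}(n)$ requests in expectation.*

Here a flow also consumes capacity at its own endpoints.

A *symmetric* request in a directed graph asks for a *tour*: a unit flow from $s_i$ to $t_i$ together with a unit flow from $t_i$ to $s_i$. A tour *fits* if its two flows together put at most 1 on every arc. Let $\mathrm{OPT}_{\rm sym}$ be the value of the best fractional packing of fitting tours, with total weight at most 1 per request. It is an upper bound on the number of symmetric requests that can be served together.

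**THEOREM 1.3.** *For every $\epsilon\in(0,1]$ there is a randomized online algorithm for symmetric unit requests in directed graphs with $m$ unit-capacity arcs that puts flow at most $1+\epsilon$ on each arc and accepts $\mathrm{OPT}_{\rm sym}/\mathrm{poly}(\log m,1/\epsilon)$ requests in expectation.*

Both online algorithms take polynomial time per request. Relative to $\mathrm{OPT}_{\rm sym}$, the extra $\epsilon$ is necessary even offline.

**THEOREM 1.4.** *For infinitely many $m$ there are symmetric instances with $\mathrm{OPT}_{\rm sym}=\Omega(\sqrt m)$ in which no two requests can be served with congestion 1.*

Theorem 1.4 is an integrality gap and makes no claim about computational hardness.

The three algorithms share one idea. A request follows a path from its source only until its flow can spread out thinly and cheaply, and it does the same near its sink. We call the two end segments *trunks*. Trunks may be long and are filled to capacity, so all other accepted requests must avoid them. Our main lemma says that any family of walks with small congestion meets few trunks on average. The reason is that a walk meeting many trunks connects them to each other. Many such walks would have allowed one of the requests to spread out sooner.

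### 1.3 Related Work

For undirected graphs with edge capacities, the ratio of [12] was improved to $O(\log^2 k)$ for $k$ requests in [13]; see [3] for a recent discussion. For node capacities, [13] gives an offline poly-logarithmic ratio with congestion $1+\epsilon$. Offline poly-logarithmic ratios for integral routing are known with edge congestion 2 [15] and with constant node congestion [9]. An unpublished manuscript on half-integral flow [8], which we have not seen, is cited in the literature for node congestion 2.

For symmetric demands in directed graphs, Chekuri and Ene [10] obtained an offline poly-logarithmic ratio with constant congestion. Integral versions were proved for planar graphs [11] and minor-free graphs [7]. Online, Awerbuch, Azar and Plotkin [1] handle all these graph models, but need capacities logarithmically larger than the demands.

For arbitrary directed demands, the known ratios are $O(\sqrt m)$ [19, 24] and, in simple graphs, $O((n\log n)^{2/3})$ [25]. The latter can still be better than ours on dense graphs. A polynomial ratio is unavoidable under a standard complexity assumption, even with constant congestion [14]. The directed flow-cut gap has recently been improved [6], but that result rounds the dual of our relaxation.

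We borrow several ideas. Using the paths of unserved requests comes from [12], and exponential prices come from [1]. The hierarchy in Section 2.2 iterates the decomposition of [10, 13], as in the expander hierarchies of [4, 21]. Section 3.3 is a form of dependent random choice [16], and its triangles are related to the bridges of [5].

## 2. PRELIMINARIES

### 2.1 Notation and Terminology

We assume that $m$ exceeds a large constant. The *load* of a walk on an arc is the number of times it traverses the arc. For a weighted family $\mathcal Q$ of walks, loads are added with their weights. A probability distribution on walks is treated as a weighted family. "Load at most $L$" means at most $L$ on every arc.

A walk *meets* an arc set $U$ if it uses an arc of $U$. We write $\mathcal Q[U]$ for the total weight of the walks in $\mathcal Q$ that meet $U$. When two walks are joined at a common arc, that arc is traversed once.

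We use Chernoff bounds and the algorithmic form of Turán's theorem: in a graph with $k$ vertices and average degree $d$, the minimum-degree greedy algorithm finds an independent set of size at least $k/(d+1)$.

### 2.2 A Hierarchy of Linked Sets

This subsection is needed only for the online results. We use the directed product-flow theorem of Leighton and Rao [20] in the following form. Take a strongly connected graph with $O(m)$ unit-capacity arcs, $q$ marked nodes, and a number $\beta_0\ge1$. In polynomial time one can find either

- a routing of $1/q$ units between every ordered pair of marked nodes with congestion $\beta_0$, or
- a nontrivial node set with at most $O(\log m/\beta_0)\min\{q',q-q'\}$ outgoing arcs, where $q'$ is the number of marked nodes in the set.

**LEMMA 2.1.** *In polynomial time one can find arc sets $E(G)=X_0,X_1,\dots,X_h=\emptyset$, with $h=O(\log m)$, that have the following property. Let $K$ be a strong component of $G-X_{j+1}$ and let $X=X_j\cap E(K)$. For all $x,y\in X$ there is a distribution $M(x,y)$ on walks in $K$ with first arc $x$ and last arc $y$. Let $D_x$ be the sum of the load vectors of $M(x,y)$ and $M(y,x)$, averaged over uniform $y\in X$. Then $\sum_{x\in X}D_x\le\beta$ on every arc, where $\beta=O(\log^2m)$.*

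PROOF. Given $X_j$, start from $G$. In each current strong component, subdivide the arcs of $X_j$, mark the new nodes, and apply the theorem with $\beta_0$ a large multiple of $\log^2m$. If it returns a node set, delete the original arcs corresponding to the outgoing arcs, and repeat. Let $X_{j+1}$ be the set of deleted arcs.

Charge each deletion equally to the marked nodes on the side that has fewer of them. Whenever a node is charged, the number of marked nodes in its component at least halves. Each arc of $X_j$ therefore pays $O(\log^2m/\beta_0)\le1/2$ in total, and $|X_{j+1}|\le|X_j|/2$.

The final routings give the distributions $M(x,y)$, with $M(x,x)$ the single arc $x$. Completing the first and last arcs adds at most 2 to the congestion, so we can take $\beta=2\beta_0+4$. ∎

## 3. ALGORITHM

Sections 3.1 and 3.2 develop the tools common to all three algorithms. Both tools work online. Sections 3.3 and 3.4 prove Theorem 1.1.

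### 3.1 Choosing Compatible Requests

We will describe a candidate request $a$ by a fixed arc set $T_a$, which it needs for itself, and a random arc set $Z_a$, called its *detour*. Let $C$ be a large constant, let $\epsilon\in(0,1]$, and put
$$\theta=\frac{\epsilon}{C\log m},\qquad S=\left\lceil \frac{C\log m}{\theta}\right\rceil .$$

**LEMMA 3.1.** *Suppose that candidates $1,\dots,k$, with $k\le m^2$, arrive in a graph with at most $m^2$ arcs. Suppose that for a known $\Gamma\ge1$ and some set $A$ of at least $k/2$ candidates,*

1. *$\Pr[e\in Z_a]\le\theta$ for all $e$ and $a$;*
2. *$\sum_a\Pr[e\in Z_a]\le\Gamma$ for all $e$;*
3. *$\sum_{a\in A}\sum_{b<a}\big(\Pr[T_a\cap(T_b\cup Z_b)\ne\emptyset]+\Pr[T_b\cap Z_a\ne\emptyset]\big)\le\Gamma k$.*

*Then an online algorithm that does not know $A$ can draw $S$ samples of each detour and accept $\Omega(\epsilon k/(S\Gamma))$ candidates in expectation, while always maintaining the following.*

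(i) *For distinct accepted $a$ and $b$, the set $T_a$ is disjoint from $T_b$ and from every sample of $Z_b$.*

(ii) *Each arc belongs to at most $\epsilon S/4$ samples of accepted candidates.*

PROOF. Draw the samples independently. Mark each candidate independently with probability $p=\epsilon/(32S\Gamma)$. Accept a marked candidate if (i) and (ii) remain true.

Fix $a\in A$ and condition on its being marked. The probability that it violates (i) with an earlier marked candidate is at most $pS$ times its inner sum in condition 3. Over all $a\in A$, these probabilities add up to at most $pS\Gamma k\le k/8$.

Let $N_b(e)$ be the number of samples of $Z_b$ containing $e$. By Chernoff bounds, with probability at least $7/8$ we have $N_b(e)\le2\theta S$ and $\sum_bN_b(e)\le2\Gamma S$ for all $b$ and $e$. Fix such samples. The sum of $N_b(e)$ over marked $b\neq a$ has mean at most $\epsilon S/16$, and its terms are independent and at most $2\theta S$. With probability at least $7/8$ it is at most $\epsilon S/8$ for every $e$. Since $N_a(e)\le\epsilon S/8$, accepting $a$ then preserves (ii).

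The expected number accepted is therefore at least $p(\frac34\cdot\frac k2-\frac k8)=pk/4$. ∎

Suppose that $T_a\cup Z_a$ always contains an $s_a$–$t_a$ path. For each sample of an accepted candidate, send $1/S$ units along a simple such path. An arc of $T_a$ is then used only by $a$ and carries at most 1. An arc outside all accepted sets $T_a$ carries at most $1/4$. Thus *the accepted set is routed without violating any capacity*.

### 3.2 Cutting Paths Down to Trunks

The difficult hypothesis in Lemma 3.1 is the third. We now give the procedure that secures it.

Let $H$ be a directed graph with at most $m^2$ arcs, and let $I$ and $O$ be sets of arcs. An *$I$–$O$ walk* has its first arc in $I$ and its last arc in $O$. Each arc $x$ has a nonnegative vector $D_x$ indexed by the arcs, possibly zero, and $\sum_xD_x\le\beta$ in every coordinate for some $\beta\ge1$.

A sequence of $N$ paths, called *strands*, arrives. Each strand is a subwalk of a given $I$–$O$ walk, its *carrier*. The $N$ carriers together have load at most $L$, where $L\ge1$. We are also given parameters $\eta,\gamma\in(0,1/2]$. Put $\delta=\gamma/(32\beta L)$.

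The procedure buys distributions on walks. Let $\lambda(e)$ be the total load of those bought so far, and define the *toll*
$$\ell(e)=\lfloor 2^{\delta\lambda(e)}-1\rfloor/m^2 .$$
The toll of a walk is the sum of its arc tolls, with multiplicity. The following terms refer to the current tolls.

- An arc $x$ is *good* if $\ell\cdot D_x\le1/4$.
- An *excursion* is an $I$–$O$ walk of toll at most 1 whose first and last arcs are good.
- A *fan* for an arc set $U$ is a distribution of load at most $\eta$ on excursions that meet $U$.
- A set is *open* if it has a fan.

Tolls never decrease. Hence an excursion was also an excursion at every earlier time, and an open set was open at every earlier time.

A fan can be found in polynomial time if one exists. Form a graph whose states record the current arc, the toll paid so far, and whether $U$ has been met. There are only $m^2+1$ possible toll values. A fan is a unit flow in this graph subject to one linear constraint per arc of $H$.

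**The procedure.** When a strand $P$ arrives, do the following.

(a) If $P$ is not open, its only *trunk* is $P$ itself.

(b) Otherwise its two *trunks* are its shortest open prefix and its shortest open suffix, which may overlap. Find a fan for each, and then buy both.

In either case, every trunk $U$ has a subset $U^\circ$, missing at most one of its arcs, that is not open when $U$ is created or at any later time.

Call a strand *safe* if, under the final tolls, its carrier has toll at most $1/4$ and has good first and last arcs.

**LEMMA 3.2.** *The final tolls sum to at most $4\delta N$. The bought fans have total load at most $B=\delta^{-1}\log_2(1+4m^2N)$. At most $\gamma N$ strands are unsafe.*

PROOF. Let $\Psi=\sum_e(2^{\delta\lambda(e)}-1)/m^2$, so that $\sum_e\ell(e)\le\Psi$. The two fans of a strand have a combined load vector $q$ with $q\le2\eta\le1$ and $\ell\cdot q\le2$. Since $2^z-1\le z$ on $[0,1]$, buying them increases $\Psi$ by at most
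$$\sum_e\big(\ell(e)+2/m^2\big)\,\delta q(e)\le4\delta .$$
Thus $\Psi\le4\delta N$, which gives the first two claims.

At most $4L\Psi$ carriers have toll above $1/4$. At most $4\beta\Psi$ arcs fail to be good, and each lies on at most $L$ carriers. So at most $8\beta L\Psi\le\gamma N$ strands are unsafe. ∎

**LEMMA 3.3.** *Let $U$ be any trunk. Let $\mathcal Q$ be a weighted family of load at most $L'$, each of whose walks is an excursion when $U$ is created or at some later time. Then $\mathcal Q[U]\le L'+L'/\eta$.*

PROOF. All these walks are excursions when $U$ is created. If $\mathcal Q[U^\circ]\ge L'/\eta$, then normalizing the weights of the walks that meet $U^\circ$ gives a fan for $U^\circ$, which is impossible. The remaining arc of $U$ contributes at most $L'$. ∎

The next lemma is the main step. It makes no assumption about the endpoints or tolls of the walks.

**LEMMA 3.4.** *Let $\mathcal U$ be the collection of trunks of safe strands. Let $\mathcal Q$ be any weighted family of walks in $H$, of total weight $W$ and load at most $L'$. With $\Lambda=\lceil8L/\eta\rceil$,*
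$$\sum_{U\in\mathcal U}\mathcal Q[U]=O\big(\Lambda(W+L'N)\big).$$

PROOF. We use the final tolls throughout. The arcs in the sets $U\setminus U^\circ$ contribute at most $2NL'$. It remains to bound the total weight of the *incidences* $(Q,U)$ in which $Q$ meets $U^\circ$. An incidence has the weight of its walk.

For each $Q$, list its incident trunks by the position at which $Q$ first meets $U^\circ$, breaking ties arbitrarily. Discard the first $\Lambda$ and last $\Lambda$ entries of each list. This discards weight at most $2\Lambda W$.

Every remaining entry has $\Lambda$ predecessors and $\Lambda$ successors in its original list. Its *window* is the part of $Q$ from the position of its $\Lambda$th predecessor to that of its $\Lambda$th successor, inclusive. An arc lies in at most $2L$ trunks, so a position of $Q$ lies in at most $2\Lambda+2L\le3\Lambda$ windows. By Lemma 3.2, the weighted sum of the tolls of all windows is at most $3\Lambda L'\cdot4\delta N$. Discard the incidences whose windows have toll above $1/2$. Their weight is at most $24\Lambda L'\delta N$.

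Fix $U\in\mathcal U$, and let $\omega$ be the weight of its surviving incidences. We claim that $\omega<2L'/\eta$. Suppose otherwise, and construct a walk at random as follows.

1. Choose a surviving incidence $(Q,U)$ with probability proportional to its weight.
2. Choose $U^-$ uniformly among its $\Lambda$ nearest predecessors and $U^+$ uniformly among its $\Lambda$ nearest successors.
3. Follow the carrier of $U^-$ from its beginning to the arc at which $U^-$ is listed on $Q$. Continue along $Q$ to the arc at which $U^+$ is listed. Then follow the carrier of $U^+$ to its end.

This is an $I$–$O$ walk that meets $U^\circ$. Both carriers belong to safe strands, so its end arcs are good and its toll is at most $\frac14+\frac12+\frac14$. It is therefore an excursion.

The part taken from $Q$ has expected load at most $L'/\omega\le\eta/2$. A strand has at most two trunks, so in each of the two choices in step 2 a given carrier is selected with probability at most $2/\Lambda$. The two carrier parts thus have expected load at most $4L/\Lambda\le\eta/2$. We have built a fan for $U^\circ$, a contradiction.

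There are at most $2N$ trunks, so the surviving incidences weigh at most $4NL'/\eta$. Adding the four contributions proves the lemma. ∎

### 3.3 Finding a Junction

In a general directed graph, flow that has left one source along the path of another request may be unable to reach its own sink. We show that either many of the given paths are disjoint, or many requests can exchange flow freely.

**LEMMA 3.5.** *Let $P_1,\dots,P_k$ be paths of total load at most $\Delta=O(\log m)$, and let $R=\tilde O(1)$ be a positive integer. Suppose that $\sigma=\lfloor(k/2)^{1/8}\rfloor$ exceeds a sufficiently large power of $\log m$. In polynomial time, with probability at least $1/2$, one can find either $\sigma$ arc-disjoint paths in the family, or all of the following:*

- *a set $F$ of between $\sigma/2$ and $\sigma$ indices;*
- *for every $a\in F$ and $r\le R$, nodes $p_{ar},q_{ar}$ on $P_a$ and indices $x_{ar},y_{ar}$, with all these indices distinct;*
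- *for all $a,b\in F$ and $r,r'\le R$, a distribution on walks from $p_{ar}$ to $q_{br'}$ whose load on each arc $e$ is at most*
$$\mathbf 1[e\in P_{x_{ar}}]+\mathbf 1[e\in P_{y_{br'}}]+\tilde O(1/\sigma).\tag{1}$$

PROOF. Let $J$ be the graph on the indices in which two are adjacent if their paths share an arc. For adjacent $a,b$, fix a common node $v(a,b)=v(b,a)$ of their paths.

*Making $J$ nearly regular.* Delete all vertices whose degree exceeds $8\log_2k$ times the average. If more than half the edges disappear, repeat. There are at most $2\log_2k+1$ rounds, so at least half the vertices survive. From now on $J$ is the remaining graph, $k\ge\sigma^8$ is its order, and $d$ is its average degree. Its maximum degree is $d^*=\tilde O(d)$.

*Counting triangles.* Run the greedy independent set algorithm on $J$ and on each neighborhood in $J$. We are done if it ever finds $\sigma$ vertices. Otherwise $d\ge k/(2\sigma)$, and a neighborhood of size $g$ spans at least $\frac g2(\frac g\sigma-1)$ edges. By convexity, $J$ has at least $kd^2/(12\sigma)$ triangles.

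Let $\mathcal T$ be the set of ordered triples $(a,x,y)$ that form a triangle and satisfy:

- on $P_x$, the node $v(a,x)$ comes no later than $v(x,y)$;
- on $P_y$, the node $v(x,y)$ comes no later than $v(y,a)$.

Every triangle can be ordered in this way. Indeed, regard its three meeting nodes as distinct points, and orient each pair of them along the path they share, breaking ties arbitrarily. The resulting tournament has a directed path of length two. Putting $c=\lfloor d/(72\sigma)\rfloor$, we get $|\mathcal T|\ge6ckd$ and $c=\Theta(d/\sigma)=\Omega(\sigma^6)$.

Consider $(a,x',y')\in\mathcal T$.

- An *inlet* of this triple is an $x$ such that $(a,x,y')\in\mathcal T$ and $v(x,y')$ comes no later than $v(x',y')$ on $P_{y'}$.
- An *outlet* is a $y$ such that $(a,x',y)\in\mathcal T$ and $v(x',y)$ comes no earlier than $v(x',y')$ on $P_{x'}$.

For fixed $(a,y')$, fewer than $c$ triples have fewer than $c$ inlets. The same holds for outlets with $(a,x')$ fixed. There are $kd$ ordered adjacent pairs, so all but $2ckd$ triples have at least $c$ inlets and at least $c$ outlets. Among these, discard the triples whose pair $(x',y')$ occurs fewer than $c$ times. The remaining set $\mathcal T^*$ has at least $3ckd$ triples. Inlets and outlets are still defined with respect to $\mathcal T$.

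We call $(x',y')$ a *hub*. If $x$ is an inlet of $(a,x',y')$ and $y$ is an outlet of $(b,x',y')$, then the definitions give a walk
$$v(a,x)\xrightarrow{P_x}v(x,y')\xrightarrow{P_{y'}}v(x',y')\xrightarrow{P_{x'}}v(x',y)\xrightarrow{P_y}v(y,b).\tag{2}$$
A single hub would be overloaded. We therefore use one hub to choose the requests, and then show that many other hubs can replace it.

*The random choice.* Let $(x',y')$ be the hub of a uniform triple of $\mathcal T^*$. Given the hub, choose $a_1,\dots,a_\sigma$ independently and uniformly subject to $(a_i,x',y')\in\mathcal T^*$. For each $i$, choose $R$ inlets $x_{ir}$ and $R$ outlets $y_{ir}$ of this triple, independently and uniformly. Each choice has at least $c$ options, so two of the chosen indices coincide with probability at most $(3\sigma R)^2/c<1/10$.

For a tuple $(i,r,j,r')$, call $(a_i,x_{ir},a_j,y_{jr'})$ its *view*. The table gives an upper bound $V$ on the number of possible views, and an upper bound on the joint probability of any given view and hub.

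| Case | $V$ | Probability of a view and a hub |
|---|---|---|
| $i\ne j$ | $(kd)^2$ | $1/(3c^4kd)$ |
| $i=j$ | $kd\,d^*$ | $1/(3c^3kd)$ |

The last column holds because $(a_i,x',y')$ is uniform in $\mathcal T^*$ and each further choice contributes a factor of at most $1/c$.

Put $\zeta=1/(100\sigma R^2)$, and call a view *rare* if its probability is below $\zeta/V$. Each tuple has a rare view with probability at most $\zeta$. The expected number of such tuples is at most $\sigma/100$, so with probability at least $49/50$ there are at most $\sigma/2$ of them. Discard $a_i$ for each such tuple, and let $F$ consist of the remaining $a_i$. For $a=a_i\in F$, put $x_{ar}=x_{ir}$, $y_{ar}=y_{ir}$, $p_{ar}=v(a,x_{ar})$ and $q_{ar}=v(y_{ar},a)$.

*Replacing the hub.* For a remaining tuple, draw a fresh hub from the conditional distribution of the hub given only that tuple's view. This distribution is computable by enumerating the hubs. The walk (2) exists for every hub in its support, and we take that walk.

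The view is not rare, so a given hub has conditional probability at most $kd/(3c^4\zeta)$ if $i\ne j$, and at most $d^*/(3c^3\zeta)$ if $i=j$. A given index belongs to at most $2d^*$ hubs. In the two cases, it therefore belongs to the fresh hub with probability at most
$$\tilde O\!\left(\frac{kd^2\sigma}{c^4}\right)=\tilde O\!\left(\frac{k\sigma^5}{d^2}\right)=\tilde O\!\left(\frac{\sigma^7}{k}\right)
\qquad\text{and}\qquad
\tilde O\!\left(\frac{d^2\sigma}{c^3}\right)=\tilde O\!\left(\frac{\sigma^5}{k}\right).$$
Both are $\tilde O(1/\sigma)$. Each arc lies on at most $\Delta$ paths, so the two middle parts of (2) have load $\tilde O(1/\sigma)$. This proves (1). ∎

### 3.4 No Congestion Routings in General Directed Graphs

PROOF OF THEOREM 1.1. If OPT is at most a sufficiently large fixed power of $\log m$, route any one request that has a path. Otherwise apply randomized rounding [23] to the relaxation. With constant probability we obtain $k\ge\mathrm{OPT}/2$ paths for distinct requests, with load $\Delta=O(\log m)$.

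Take $\epsilon=1$ in Section 3.1, and set $R=\lceil12\Delta/\theta\rceil$. Apply Lemma 3.5. If it returns disjoint paths, we have routed $\sigma=\Omega(\mathrm{OPT}^{1/8})$ requests. Suppose that it returns the second outcome.

*Trunks.* For each $a\in F$ and $r\le R$, add an auxiliary *exit* arc from $p_{ar}$ to a new node, and an auxiliary *entry* arc from another new node to $q_{ar}$. Call the resulting graph $H$. The *source strand* $(a,r)$ follows $P_a$ to $p_{ar}$ and then takes the exit. The *sink strand* $(a,r)$ takes the entry and then follows $P_a$ from $q_{ar}$ to its end.

Run the procedure of Section 3.2 twice:

- on the source strands, with $I=E(H)$ and $O$ the set of exits;
- on the sink strands, with $I$ the set of entries and $O=E(H)$.

In both runs each strand is its own carrier, all vectors $D_x$ are zero, and
$$\beta=1,\qquad L=R\Delta,\qquad \eta=1/R,\qquad \gamma=1/(4R).$$
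By Lemma 3.2, at least half the requests in $F$ have only safe strands. These are our candidates. Let $T_a$ be the union of the prefix trunks of the source strands of $a$ and the suffix trunks of its sink strands. A strand that is not open contributes all its arcs.

*Detours.* To generate $Z_a$, choose $r$ uniformly. If source strand $(a,r)$ was open, draw a walk $Q$ from its prefix fan and select the exit at which $Q$ ends. Otherwise let $Q$ be empty and select the strand's own exit. Obtain a walk $Q'$ and an entry from sink strand $(a,r)$ in the symmetric way. Draw a walk $M$ from the distribution of Lemma 3.5 that joins the tail of the selected exit to the head of the selected entry. Put $Z_a=Q\cup M\cup Q'$.

The set $T_a\cup Z_a$ contains an $s_a$–$t_a$ walk. It follows the source trunk, then $Q$, $M$ and $Q'$, and finally the sink trunk. This walk needs no auxiliary arc.

*The hypotheses of Lemma 3.1.* A candidate selects any given exit or entry with probability at most $\eta+1/R=2/R$. The indices $x_{ar}$ and $y_{ar}$ are distinct, so (1) gives
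$$\Pr[e\in Z_a]\le\frac2R+\frac{4\Delta}R+\tilde O(1/\sigma)\le\theta .$$
Summed over the candidates, the probabilities of selecting a given exit or entry total at most $B+1=\tilde O(1)$. There are at most $\sigma$ candidates, so the distributions of all the walks $Q,M,Q'$ have total load $\tilde O(1)$. This gives condition 2.

Let $\mathcal Q$ consist of these distributions and of all strands, each strand with weight 1. It has load $\tilde O(1)$ and weight $\tilde O(\sigma)$. The sum in condition 3 is at most $\sum_U\mathcal Q[U]$, taken over the trunks of the candidates. Applying Lemma 3.4 to each run bounds this by $\tilde O(\sigma)$.

Lemma 3.1 thus applies with $\Gamma=\tilde O(1)$. It routes $\tilde\Omega(\sigma)=\tilde\Omega(\mathrm{OPT}^{1/8})$ requests in expectation without violating any capacity.

*The approximation ratio.* If $\mathrm{OPT}\le m^{8/15}$, then $\mathrm{OPT}^{1/8}\ge\mathrm{OPT}/m^{7/15}$. Otherwise consider the intersection graph of the original $k$ paths. Its average degree is at most $\Delta^2m/k=\tilde O(m^{7/15})$, so the greedy algorithm finds $\tilde\Omega(\mathrm{OPT}/m^{7/15})$ disjoint paths. We return the larger of the two solutions. ∎

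## 4. ONLINE ALGORITHM

We prove Theorems 1.2 and 1.3 together. Define $\mathrm{OPT}_{\rm tour}$ like $\mathrm{OPT}_{\rm sym}$, but allow all tours, whether or not they fit.

**THEOREM 4.1.** *In a directed graph with $m$ unit-capacity arcs, there is a randomized online algorithm that accepts $\tilde\Omega(\mathrm{OPT}_{\rm tour})$ requests in expectation and sends one unit from $s_i$ to $t_i$ for each, without violating any capacity.*

PROOF OF THEOREM 1.2 FROM THEOREM 4.1. Subdivide the edges to turn edge capacities into node capacities. Replace each node $v$ by $v^-$ and $v^+$, joined by as many parallel arcs $v^-v^+$ as its capacity. Replace each edge $uv$ by enough copies of $u^+v^-$ and $v^+u^-$ that they impose no constraint. A request $st$ becomes $s^-t^+$. This preserves routability and OPT, and $m$ is polynomial in $n$.

Every flow path can be completed to a tour by retracing the underlying undirected path. Halving the weights then gives $\mathrm{OPT}_{\rm tour}\ge\mathrm{OPT}/2$. ∎

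We call the setting of Theorem 4.1 the *one-way case*, and take $\epsilon=1$ there. The setting of Theorem 1.3 is the *symmetric case*. A tour is *allowed* if it may be used in the corresponding relaxation, whose value we denote by $\mathrm{OPT}^*$. In this section $\tilde O$ and $\tilde\Omega$ also hide powers of $1/\epsilon$.

### 4.1 A Tentative Routing

The first stage uses the pricing method of [1]. Let $\mu(e)$ be the load of the tours chosen so far, and give $e$ the price $\pi(e)=(2^{\mu(e)/2}-1)/m$. For each arriving request, compute a cheapest allowed tour whose flows consist of simple paths. This takes two shortest path computations in the one-way case and a linear program in the symmetric case. Choose the tour if its price is below 1. Otherwise reject the request.

**LEMMA 4.2.** *The number $k_0$ of chosen tours satisfies $\frac25\mathrm{OPT}^*\le k_0=O(m\log m)$, and their load is $O(\log m)$.*

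PROOF. A chosen tour has a load vector $q\le2$. It increases $\sum_e\pi(e)$ by at most $\sum_e(\pi(e)+1/m)q(e)/2\le3/2$. Every allowed tour of a rejected request has final price at least 1. The rejected requests therefore contribute at most $\sum_e\pi(e)\le3k_0/2$ to any fractional packing. The other requests contribute at most $k_0$.

We also have $2^{\mu(e)/2}\le1+3mk_0/2$ on every arc, while some arc has $\mu(e)\ge2k_0/m$. This gives $k_0=O(m\log m)$, and then $\mu(e)=O(\log m)$. ∎

Each chosen request receives a *base*, consisting of $R$ paths in each direction. In the one-way case, $R=1$ and the base is the tour. In the symmetric case, take $R=\lceil C\epsilon^{-2}\log m\rceil$ and sample the paths independently from the two flows. By Chernoff bounds, with probability at least $1/2$ every base has load at most $(1+\epsilon/2)R$ and all bases together have load $O(R\log m)$. The algorithm stops accepting if either bound fails. For the analysis, fix bases that satisfy both.

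Compute the hierarchy of Lemma 2.1 in advance. The *level* of a base is the largest $j$ for which it meets $X_j$. Before any request arrives, choose $j$ uniformly from $\{0,\dots,h-1\}$. The *candidates* are the requests whose bases have level $j$, and all other requests are rejected. The expected number of candidates is $k_0/h$. Fix $j$, and let $k$ be their number.

### 4.2 Admitting Requests

Let $H$ be the disjoint union of the strong components of $G-X_{j+1}$, and put $I=O=X_j\cap E(H)$. Use the vectors $D_x$ and the bound $\beta$ of Lemma 2.1, with $D_x=0$ outside $I$.

The base of a candidate is strongly connected and avoids $X_{j+1}$. It therefore lies in one component of $H$ and contains an arc of $I$. The candidate's strands are its forward base path in the one-way case, and all $2R$ base paths in the symmetric case. Each strand has a carrier that starts and ends at this arc of $I$ and consists of at most five pieces of base paths. The carriers have total load $L=\tilde O(1)$.

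Run the procedure of Section 3.2 on the strands as they arrive, with
$$\eta=\frac{\theta}{12R\beta},\qquad\gamma=\frac1{4R}.$$
Let $T_a$ be the union of the trunks of candidate $a$.

For an open strand, draw $Q$ from its prefix fan and $Q'$ from its suffix fan. Let $x$ be the last arc of $Q$ and $x'$ the first arc of $Q'$. Both lie in the strand's component, and both are good under the tolls with which the fans were found.

Choose $y$ uniformly among the arcs of $I$ in this component, and join samples of $M(x,y)$ and $M(y,x')$. Under the same tolls, the resulting walk has expected toll at most $\ell\cdot D_x+\ell\cdot D_{x'}\le1/2$. Let $M$ be this walk conditioned on having toll at most 1. Then $M$ is an excursion at that time. By Markov's inequality, its load given $x$ and $x'$ is at most $2(D_x+D_{x'})$.

Let $Z_a$ be the union of $Q$, $M$ and $Q'$ over the open strands of $a$. For each strand, its trunks and $Z_a$ together contain a path between its endpoints. We admit candidates by the algorithm of Lemma 3.1. Its decisions have no effect on the prices or the tolls.

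PROOF OF THEOREMS 4.1 AND 1.3. We check the hypotheses of Lemma 3.1.

A given arc is the first or last arc of a walk drawn from a fan with probability at most $\eta$. Each $M$ thus has load at most $4\beta\eta$, and
$$\Pr[e\in Z_a]\le2R(2\eta+4\beta\eta)\le\theta .$$
By Lemma 3.2, all fans together have load at most $B=\tilde O(1)$. Hence all the walks $M$ together have load at most $2\beta B$. Conditions 1 and 2 follow.

Let $A$ be the set of candidates whose strands are all safe. There are at most $2Rk$ strands, so $|A|\ge k/2$. Let $\mathcal Q$ consist of all strands, with weight 1 each, and the distributions of all the walks $Q,M,Q'$. It has load $\tilde O(1)$ and weight $\tilde O(k)$. Lemma 3.4 gives
$$\sum_{a\in A}\sum_{b<a}\Pr[T_a\cap(T_b\cup Z_b)\ne\emptyset]=\tilde O(k).$$

Now fix any candidate $b$, in $A$ or not. The detours of later candidates consist of walks that are excursions after the trunks of $b$ were created. Applying Lemma 3.3 to each of its at most $4R$ trunks gives
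$$\sum_{a>b}\Pr[T_b\cap Z_a\ne\emptyset]=\tilde O(1).$$
Summing over $b$ establishes condition 3, with a bound $\Gamma=\tilde O(1)$ that depends only on $m$ and $\epsilon$.

We therefore accept $\tilde\Omega(k)$ candidates in expectation. Averaging over the level and the bases gives $\tilde\Omega(\mathrm{OPT}^*)$.

In the one-way case, the remark after Lemma 3.1 routes each accepted request on arrival without violating any capacity.

In the symmetric case, for each sample and each strand send $1/(RS)$ units between the strand's endpoints, along a simple path inside that sample and the strand's trunks. This sends one unit in each direction. By property (ii), the paths associated with samples containing a given arc put at most $2R\cdot(\epsilon S/4)/(RS)=\epsilon/2$ on it. Any other flow on the arc follows a trunk. By property (i) this flow belongs to a single request, and the bound on that request's base limits it to $1+\epsilon/2$. The total is at most $1+\epsilon$. ∎

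### 4.3 Symmetric Requests with No Congestion

In the symmetric case, only the two flows of a single request can overload an arc in our routing. The following example shows that this interference matters.

PROOF OF THEOREM 1.4. Take $k\ge2$ layers, indexed cyclically. Layer $j$ contains the terminals $s_j,t_j$ and nodes $a_{j,r},b_{j,r}$ for $1\le r\le k$. The $a$- and $b$-nodes have capacity 1, which is enforced by splitting each into an arc. The other arcs are:

- the path $s_j\to a_{j,1}\to\dots\to a_{j,k}\to t_j$;
- the path $b_{j,k}\to\dots\to b_{j,1}\to s_j$;
- the arcs $a_{j,r}\to b_{j,r}$ and $b_{j,r}\to a_{j+1,r}$, which over all $j$ form *lane $r$*;
- the arcs $t_j\to a_{j+1,j}$ and $b_{j-1,j}\to b_{j,k}$.

There are $m=\Theta(k^2)$ arcs. Request $j$ has a fitting tour: go out along its $a$-path, return through the other layers in lane $j$, and finish along its $b$-path. These $k$ tours together have load at most 2, so $\mathrm{OPT}_{\rm sym}\ge k/2$.

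Consider any fitting tour for request $j$, decomposed into simple paths. We claim that, for each $r$, all forward paths begin with $a_{j,1},\dots,a_{j,r}$ and all return paths end with $b_{j,r},\dots,b_{j,1}$. This is immediate for $r=1$. If it holds for some $r<k$, then the forward flow fills $a_{j,r}$ and the return flow fills $b_{j,r}$. Neither flow can use the arc between these nodes. The forward flow must continue to $a_{j,r+1}$, and the return flow must come from $b_{j,r+1}$. This proves the claim.

Serving request $j$ therefore fills every $a$- and $b$-node of layer $j$. The return flow of any other request must enter layer $j$, and it can do so only at one of these nodes. Hence no two requests can be served together. ∎
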